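# A Short Proof of the Lipschitz Properties of the Fischer-Burmeister Function on Euclidean Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong, Tunçel and Xiu [8] proved that, on every Euclidean Jordan algebra, the Fischer-Burmeister (FB) function and the gradient of its squared norm are globally Lipschitz continuous. We derive both results from one elementary inequality on the Lyapunov operator. The proof also establishes the differentiability of the squared norm, and a short supplement makes the constants independent of the algebra.

**Key words:** *Fischer-Burmeister function, Euclidean Jordan algebra, Lyapunov operator, Lipschitz gradient*

**Mathematics Subject Classification:** *90C33, 65K05; 17C20, 26B05*

## 1 Introduction

The scalar FB function $\phi(s,t):=s+t-\sqrt{s^2+t^2}$ vanishes exactly when $s\ge 0$, $t\ge 0$ and $st=0$ (see [4]). On a Euclidean Jordan algebra $\mathcal J$ with cone of squares $K$, the FB function and its squared norm are

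$$\Phi_{FB}(x,y):=x+y-(x^2+y^2)^{\frac12},\qquad \Psi_{FB}(x,y):=\tfrac12\|\Phi_{FB}(x,y)\|^2. \tag{1.1}$$

Gowda, Sznajder and Tao [6] showed that the zeros of $\Phi_{FB}$ are the orthogonal pairs in $K\times K$. Thus $\Psi_{FB}$ is a merit function for complementarity problems over symmetric cones.

The Lipschitz continuity of $\nabla\Psi_{FB}$ is due to Sim, Sun and Ralph [11] for symmetric matrices and to Chen, Sun and Sun [2] for second-order cones. For general $\mathcal J$, Liu, Zhang and Wang [9] proved that $\Psi_{FB}$ is differentiable. Kong, Tunçel and Xiu [8] then proved that $\Phi_{FB}$ and $\nabla\Psi_{FB}$ are globally Lipschitz. They use the trace inner product, and their constants have order $r^2$ and $r^{10}$, where $r$ is the rank of $\mathcal J$.

The proof in [8] is the only earlier one we know for general $\mathcal J$. It starts from the gradient formula of [9], which contains the inverse of a possibly singular Lyapunov operator. That formula is smoothed and differentiated, and the result is bounded by three inequalities obtained by multiplying Peirce components block by block. A separate analysis of the singular inverse is needed to remove the smoothing.

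We smooth $\Psi_{FB}$ itself and bound its second derivative along lines. Put $a:=(x^2+y^2+\varepsilon^2e)^{\frac12}$, and let $\mathcal L_a$ be multiplication by $a$. The term $a''$, which is unbounded as $\varepsilon\to0$, enters only through an inner product, and the symmetry of $\mathcal L_a$ eliminates it. It remains to bound $a'$ and $\mathcal L_a^{-1}(x+y)$. Both are values of the same linear map

$$(u,v)\mapsto \mathcal L_a^{-1}(x\circ u+y\circ v),$$

whose norm is at most $\sqrt2$. No products of Peirce components, singular operators or prior differentiability results are needed. For the trace inner product we obtain the constants $2\sqrt2$ for $\Phi_{FB}$ and $11+6\sqrt r$ for $\nabla\Psi_{FB}$.

Several ingredients have antecedents. The smoothing is the one used in [8], and our Lemma 2.2 sharpens the third inequality of [8, Lemma 2.7], which plays the same role for $\Phi_{FB}$ there. For symmetric matrices, Lemma 2.2 is an infinitesimal case of the Araki-Yamagami inequality [1]. Comparisons of $\mathcal L_x^2+\mathcal L_y^2$ with $\mathcal L_a^2$, sharper than we need, occur in work on Jacobians and stationary points by Fukushima, Luo and Tseng [5] for second-order cones and by Pan, Chang and Chen [10] for symmetric cones. We invoke none of these results. Apart from basic analysis, we use only the textbook facts recalled in Section 2.

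Section 2 proves the inequality on the Lyapunov operator. Sections 3 and 4 treat $\Phi_{FB}$ and $\nabla\Psi_{FB}$, recovering Theorems 3.3 and 4.1 of [8]. Section 5 removes the dependence on the rank.

## 2 Preliminaries

Our reference for this background is [3, Chapters III and IV]. A *Euclidean Jordan algebra* is a finite-dimensional real inner product space $\mathcal J$ with a commutative bilinear product $\circ$ and an identity $e$, such that

$$x\circ(x^2\circ y)=x^2\circ(x\circ y),\qquad \langle x\circ y,z\rangle=\langle y,x\circ z\rangle\qquad(x,y,z\in\mathcal J).$$

The second identity says that the *Lyapunov operator* $\mathcal L_x:y\mapsto x\circ y$ is symmetric. For symmetric operators, $A\preceq B$ means that $B-A$ is positive semidefinite. On $\mathcal J\times\mathcal J$ we use the norm given by $\|(u,v)\|^2:=\|u\|^2+\|v\|^2$.

A *Jordan frame* consists of primitive idempotents $c_1,\dots,c_r$ with sum $e$ and with $c_i\circ c_j=0$ for $i\ne j$. Here $r$ is the rank of $\mathcal J$.

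**Theorem 2.1 (Theorems III.1.2 and IV.2.1, [3]).**

(i) *Every $z\in\mathcal J$ equals $\sum_{i=1}^r\lambda_ic_i$ for some Jordan frame and real numbers $\lambda_i$, called the eigenvalues of $z$.*

(ii) *Each Jordan frame determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}J_{ij}$ such that, for all real $\mu_1,\dots,\mu_r$, multiplication by $\sum_k\mu_kc_k$ acts on $J_{ij}$ as the scalar $\frac12(\mu_i+\mu_j)$.*

As in [8], we take the trace inner product, for which $\|z\|^2=\sum_i\lambda_i^2$. In particular, $\|e\|=\sqrt r$ and $\|z\|_\infty:=\max_i|\lambda_i|\le\|z\|$. This normalization will be used only in (4.3). By (ii),

$$|\langle z,u^2\rangle|=|\langle\mathcal L_zu,u\rangle|\le\|z\|_\infty\|u\|^2\qquad(z,u\in\mathcal J). \tag{2.1}$$

The set $K$ of squares is a closed convex cone. An element lies in $K$ when its eigenvalues are nonnegative, and in $\operatorname{int}(K)$ when they are positive; the converses also hold. For $z\in K$ one sets $z^{\frac12}:=\sum_i\sqrt{\lambda_i}\,c_i$.

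By (ii), $\mathcal L_a$ is positive semidefinite for $a\in K$ and positive definite for $a\in\operatorname{int}(K)$. Squaring is a bijection of $\operatorname{int}(K)$ with derivative $2\mathcal L_a$ at $a$. Hence the square root is $C^\infty$ on $\operatorname{int}(K)$ by the inverse function theorem. For $\varepsilon>0$, the functions

$$a_\varepsilon(x,y):=(x^2+y^2+\varepsilon^2e)^{\frac12},\qquad \Phi_\varepsilon(x,y):=x+y-a_\varepsilon(x,y),\qquad \Psi_\varepsilon:=\tfrac12\|\Phi_\varepsilon\|^2$$

are therefore $C^\infty$ on $\mathcal J\times\mathcal J$. Applying (i) to $x^2+y^2$ shows that $\Phi_\varepsilon\to\Phi_{FB}$ and $\Psi_\varepsilon\to\Psi_{FB}$ pointwise as $\varepsilon\to0$.

Both main results rest on the following inequality.

**Lemma 2.2.** *Let $x,y\in\mathcal J$, $\varepsilon>0$ and $a:=a_\varepsilon(x,y)$. Then*

$$\|\mathcal L_a^{-1}(x\circ u+y\circ v)\|\le\sqrt2\,\|(u,v)\|\qquad\text{for all }u,v\in\mathcal J.$$

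*Proof.* Let $z=\sum_i\lambda_ic_i$, so that $z^2=\sum_i\lambda_i^2c_i$. On $J_{ij}$, the operators $\mathcal L_z^2$ and $\mathcal L_{z^2}$ are the scalars $\frac14(\lambda_i+\lambda_j)^2$ and $\frac12(\lambda_i^2+\lambda_j^2)$. Hence $\mathcal L_z^2\preceq\mathcal L_{z^2}$ for every $z$, and $\mathcal L_{z^2}\preceq2\mathcal L_z^2$ for $z\in K$. Applying the first inequality to $x$ and $y$, and the second to $a$, we get

$$\mathcal L_x^2+\mathcal L_y^2\ \preceq\ \mathcal L_{x^2}+\mathcal L_{y^2}\ =\ \mathcal L_{a^2}-\varepsilon^2I\ \preceq\ 2\mathcal L_a^2 .$$

So the linear map $T(u,v):=\mathcal L_a^{-1}(\mathcal L_xu+\mathcal L_yv)$ satisfies

$$TT^*=\mathcal L_a^{-1}(\mathcal L_x^2+\mathcal L_y^2)\mathcal L_a^{-1}\preceq2I,$$

and its norm is at most $\sqrt2$. □

## 3 Lipschitz Continuity of $\Phi_{FB}$

In this section and the next, we work along an arbitrary line. Fix $\varepsilon>0$, a point $(x_0,y_0)$ and a direction $(u,v)$ with $\|(u,v)\|=1$. Regard

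$$x:=x_0+tu,\qquad y:=y_0+tv,\qquad a:=a_\varepsilon(x,y),\qquad \varphi:=\Phi_\varepsilon(x,y)=x+y-a \tag{3.1}$$

as functions of $t\in\mathbb R$, and denote derivatives in $t$ by primes.

**Lemma 3.1.** *For every $t$, we have $\|a'\|\le\sqrt2$ and $\|\varphi'\|\le2\sqrt2$.*

*Proof.* Differentiating $a^2=x^2+y^2+\varepsilon^2e$ gives

$$a\circ a'=x\circ u+y\circ v. \tag{3.2}$$

Thus $\|a'\|\le\sqrt2$ by Lemma 2.2, and $\|\varphi'\|\le\|u+v\|+\|a'\|\le2\sqrt2$. □

Since the line is arbitrary, each $\Phi_\varepsilon$ is Lipschitz with constant $2\sqrt2$. This bound passes to the pointwise limit, which proves the following.

**Theorem 3.2.** *The function $\Phi_{FB}$ is Lipschitz on $\mathcal J\times\mathcal J$ with constant $2\sqrt2$.*

## 4 Lipschitz Continuity of the Gradient of $\Psi_{FB}$

We now come to the main theorem.

**Theorem 4.1.** *Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ with the trace inner product. Then $\Psi_{FB}$ is differentiable everywhere, and with $M:=11+6\sqrt r$,*

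$$\|\nabla\Psi_{FB}(p)-\nabla\Psi_{FB}(q)\|\le M\|p-q\|\qquad\text{for all }p,q\in\mathcal J\times\mathcal J.$$

We first prove the bound for the smoothed functions.

**Lemma 4.2.** *For every $\varepsilon>0$, the gradient $\nabla\Psi_\varepsilon$ is Lipschitz on $\mathcal J\times\mathcal J$ with constant $M$.*

*Proof.* Keep the notation (3.1). Differentiating (3.2) gives

$$a\circ a''=u^2+v^2-(a')^2 .$$

Put $w:=\mathcal L_a^{-1}(x+y)$. Then $\varphi=-a\circ(e-w)$, while $\varphi''=-a''$ by (3.1). As $\mathcal L_a$ is symmetric, $\langle\varphi,\varphi''\rangle=\langle e-w,a\circ a''\rangle$. Hence $\psi:=\Psi_\varepsilon(x,y)=\frac12\|\varphi\|^2$ satisfies

$$\psi''=\|\varphi'\|^2+\big\langle e-w,\ u^2+v^2-(a')^2\big\rangle. \tag{4.1}$$

We apply (2.1) to each of the three squares and use Lemma 3.1 to obtain

$$|\psi''|\le8+(1+\|w\|_\infty)\big(\|u\|^2+\|v\|^2+\|a'\|^2\big)\le11+3\|w\|_\infty. \tag{4.2}$$

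Since $x+y=x\circ e+y\circ e$, Lemma 2.2 also bounds $w$:

$$\|w\|_\infty\le\|w\|\le\sqrt2\,\|(e,e)\|=2\sqrt r. \tag{4.3}$$

Thus $|\langle\nabla^2\Psi_\varepsilon(p)h,h\rangle|\le M$ for every point $p$ and every unit vector $h$. The Hessian is symmetric, so its operator norm is at most $M$ everywhere. The mean value inequality completes the proof. □

*Proof of Theorem 4.1.* At the origin we have $a=\varepsilon e$, and $a'=0$ by (3.2). Hence $\nabla\Psi_\varepsilon(0,0)=-\varepsilon(e,e)$. By Lemma 4.2, the maps $\nabla\Psi_\varepsilon$ with $0<\varepsilon\le1$ are then equicontinuous and uniformly bounded on each compact set.

The Arzelà-Ascoli theorem gives a sequence $\varepsilon_k\to0$ such that $\nabla\Psi_{\varepsilon_k}$ converges uniformly on compact sets. Its limit $G$ is Lipschitz with constant $M$. For all $p,h\in\mathcal J\times\mathcal J$,

$$\Psi_{FB}(p+h)-\Psi_{FB}(p)=\lim_{k\to\infty}\int_0^1\langle\nabla\Psi_{\varepsilon_k}(p+th),h\rangle\,dt=\int_0^1\langle G(p+th),h\rangle\,dt .$$

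The last integral differs from $\langle G(p),h\rangle$ by at most $\frac M2\|h\|^2$. Therefore $\Psi_{FB}$ is differentiable and $\nabla\Psi_{FB}=G$. □

## 5 Final Remarks

The two theorems of [8] are now proved. The rank and the normalization of the inner product entered only through (4.3), and a few more lines remove both.

**Proposition 5.1.** *Let $\mathcal J$ be a Euclidean Jordan algebra with any inner product for which all $\mathcal L_x$ are symmetric. Then Theorem 3.2 holds unchanged, and Theorem 4.1 holds with $M=11+3\sqrt2<16$.*

*Proof.* By (4.2), it suffices to replace (4.3) with $\|w\|_\infty\le\sqrt2$. We use a known Jordan-algebraic form of Lyapunov's theorem (cf. [7]): for $a\in\operatorname{int}(K)$,

$$a\circ z\in K\ \Longrightarrow\ z\in K. \tag{5.1}$$

To see this, write $z=\sum_i\lambda_ic_i$. Then

$$0\le\langle\mathcal L_{a\circ z}c_i,c_i\rangle=\langle a\circ z,c_i\rangle=\lambda_i\langle a,c_i\rangle=\lambda_i\langle\mathcal L_ac_i,c_i\rangle,$$

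so $\lambda_i\ge0$ for each $i$.

Now let $a=a_\varepsilon(x,y)$ and $s:=\pm(x+y)/\sqrt2$. We have

$$2a\circ(a-s)=(a-s)^2+a^2-s^2=(a-s)^2+\tfrac12(x-y)^2+\varepsilon^2e\in K .$$

By (5.1), $a-s\in K$. Since $a-s=a\circ(e\mp w/\sqrt2)$, a second use of (5.1) gives $e\mp w/\sqrt2\in K$. Hence $\|w\|_\infty\le\sqrt2$. □

On the ray $x=y=-te$, $t>0$, one has $\Psi_{FB}(x,y)=\frac12(3+2\sqrt2)\|(x,y)\|^2$. So in every nonzero Euclidean Jordan algebra, the best Lipschitz constant of $\nabla\Psi_{FB}$ lies between $3+2\sqrt2$ and $11+3\sqrt2$. We have not determined its exact value.
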